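# Minimax Nonparametric Classification: An Exact Asymptotic Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*— For many function classes, the minimax regret $r$ of classification has the same order as the square root of the minimax risk $R$ of estimating the conditional class probability. We ask whether $r/\sqrt R$ converges, and we find its limit for periodic functions of mixed smoothness $\alpha>0$ in $d\ge2$ variables, with uniformly distributed features. The limit is explicit and depends only on $\alpha$. It is about $0.361$ when $\alpha=1$.**

**The result is a counterpart of Pinsker's theorem for classification. An asymptotically least favorable prior is Gaussian but differs from Pinsker's, and the plug-in rule based on Pinsker's estimator is inefficient. The main step is a central limit theorem for posterior distributions under arbitrary priors on the class. The restriction on dimension is necessary: for $d=1$ and every $\alpha$, the lower limit of the ratio is strictly larger.**

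***Index Terms*— Exact constant, hyperbolic cross, least favorable prior, minimax regret, mixed smoothness, nonparametric classification, Pinsker's theorem.**

## I. Introduction

This paper compares classification with estimation of the conditional class probability at the level of constants. The data $Z^n=(X_i,Y_i)_{i=1}^n$ are drawn independently from the law of $(X,Y)$. The feature $X$ is uniform on $[0,1]^d$, the label $Y$ is $0$ or $1$, and $f(x)=P\{Y=1\mid X=x\}$ is unknown.

Optimal rates for classification go back to Marron [12] and Yang [21]. Rates are now known under margin conditions [1], [6], [11], for piecewise anisotropic classes [20], and under adversarial perturbations [22]. These results leave constant factors undetermined. Exact constants are available for particular classifiers at a fixed distribution [7], [16], and for agnostic learning on a finite shattered set [10].

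For estimation, Pinsker [14] found the exact minimax constant over ellipsoids. His theorem has been extended to general regression models [4] and to tensor product spaces [9]. We know of no corresponding result for classification over a fixed smoothness class.

### A. The Two Minimax Risks

For a class $\mathcal F$ of conditional probabilities, let

$$R(\mathcal F;n)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2 .$$

The regret of a classifier $\delta=\delta(x;Z^n)\in\{0,1\}$ is its error probability minus the Bayes error probability. With $s=2\delta-1$, it equals

$$r(f;\delta;n)=E\int\Big(\big|f-\tfrac12\big|-\big(f-\tfrac12\big)s\Big)dx. \tag{1}$$

The minimax regret is $r(\mathcal F;n)=\inf_\delta\sup_{f\in\mathcal F}r(f;\delta;n)$.

### B. Classes of Mixed Smoothness

For $k\in\mathbb Z^d$, put $e_k(x)=e^{2\pi ik\cdot x}$, $\bar k_i=\max(1,|k_i|)$, and $[k]=\bar k_1\cdots\bar k_d$. Let $f_k$ denote the Fourier coefficients of $f$. For $\alpha,C>0$, define

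$$\mathcal G=\mathcal G_d^\alpha(C)=\Big\{f:\ 0\le f\le1,\ \sum_{k\ne0}[k]^{2\alpha}|f_k|^2\le C^2\Big\}.$$

This is the class $G_d^\alpha(C)$ of [21, Section V], except that we omit the mean of $f$ from the constraint, so that the two labels are treated alike. For $d=1$ it is a Sobolev ellipsoid. For $d\ge2$ and $\alpha>1/2$, Yang determines its estimation rate but gives no matching lower bound for classification.

### C. Exactly How Much Easier Is Classification?

The plug-in inequality gives $r(\mathcal F;n)\le2\sqrt{R(\mathcal F;n)}$. At a fixed $f$, the regret of a consistent plug-in rule is of smaller order than its estimation error [2, Theorem 6.5]. Yang showed that for many classes the two minimax quantities nevertheless have the same order. The advantage of classification is then a constant factor, and we ask for its value.

For $d\ge2$ we prove that

$$\frac{r(\mathcal G;n)}{\sqrt{R(\mathcal G;n)}}\longrightarrow c_\alpha,$$

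with $c_\alpha$ given in (6) below.

The difficulty is that regret depends on the distribution of the values of $f$, which the moduli of its Fourier coefficients do not determine. A non-Gaussian prior can exploit this, and for $d=1$ one does. For $d\ge2$, the relevant frequencies are spread over an unbounded number of scales. We show that this removes the advantage of every non-Gaussian prior.

Section II solves an extremal problem for Gaussian priors. Section III states the main theorem, Section IV treats dimension one, and Section V gives numerical examples. All proofs are collected in Section VI.

## II. An Extremal Problem for Gaussian Priors

### A. Normalization

For large $n$, define $N>1$, $D$, and $\epsilon=\epsilon_n$ by

$$D=\frac{2^dN(\log N)^{d-1}}{(d-1)!},\qquad \epsilon^2=C^2N^{-2\alpha}=\frac{D}{4n}.$$

Writing $a_n\sim b_n$ when $a_n/b_n\to1$, we have

$$\epsilon_n\sim C^{1/(2\alpha+1)}\left(\frac{2^{d-2}(\log n)^{d-1}}{(d-1)!\,(2\alpha+1)^{d-1}\,n}\right)^{\alpha/(2\alpha+1)}. \tag{2}$$

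Put $g=(f-1/2)/\epsilon$ and $u_k=[k]/N$. The smoothness constraint becomes

$$\sum_{k\ne0}u_k^{2\alpha}|g_k|^2\le1. \tag{3}$$

A *profile* is a nonnegative integrable function $\tau$ on $[0,\infty)$. It describes a Gaussian prior with $E|g_k|^2=\tau(u_k)/D$. Define

$$S(\tau)=\int\tau,\qquad T(\tau)=\int\frac{\tau^2}{1+\tau},\qquad Q(\tau)=\int u^{2\alpha}\tau(u)\,du,$$

$$\Psi(\tau)=\sqrt{2/\pi}\,\Big(\sqrt{S(\tau)}-\sqrt{T(\tau)}\Big).$$

We will see that $S$ and $T$ are the limiting variances of $g(x)$ and of its posterior mean. The normalized Bayes risk is then $S-T$ for estimation and $\Psi$ for classification. The supremum of $S-T$ under $Q\le1$ is Pinsker's constant

$$P_\alpha=(2\alpha+1)^{1/(2\alpha+1)}\Big(\frac{\alpha}{\alpha+1}\Big)^{2\alpha/(2\alpha+1)}. \tag{4}$$

### B. The Optimal Profile

*Lemma 1:* The equation

$$\int_0^1\frac{dv}{\sqrt{1-\rho+\rho v^{2\alpha}}}=1+\frac{\alpha\rho}{(1-\rho)\big(1+2\alpha+(1+\alpha)\rho\big)} \tag{5}$$

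has exactly one root $\rho=\rho_\alpha$ in $(0,1)$. Set

$$c_\alpha=\sqrt{\frac{2(1-\rho)}{\pi}}\left(\frac{(1+\alpha)\rho}{1+2\alpha+(1+\alpha)\rho}\right)^{\alpha/(2\alpha+1)}. \tag{6}$$

Every profile satisfies

$$\Psi(\tau)\le c_\alpha\sqrt{P_\alpha}\;Q(\tau)^{1/(4\alpha+2)}. \tag{7}$$

Equality holds for

$$\tau^*(u)=\Big(1-\rho\big(1-(u/U)^{2\alpha}\big)_+\Big)^{-1/2}-1,$$

where $U$ is chosen so that $Q(\tau^*)=1$.

*Remark:* Setting $\rho=1$ would give Pinsker's profile. That profile puts large variance on low frequencies, which moves $f$ away from $1/2$ and helps the classifier. Under $\tau^*$, the number $\rho$ is the limiting correlation between $g(x)$ and its posterior mean. The dependence of classification error on an angle is also emphasized in [19].

## III. Exact Asymptotics of the Minimax Regret

Gaussian priors give a lower bound in every dimension. The first assertion below is Pinsker's theorem for the present model.

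*Lemma 2:* For all $d\ge1$ and $\alpha,C>0$,

$$R(\mathcal G;n)\sim P_\alpha\epsilon_n^2,\qquad \liminf_{n\to\infty}\frac{r(\mathcal G;n)}{\epsilon_n}\ge c_\alpha\sqrt{P_\alpha}.$$

Our main result is that this bound is attained when $d\ge2$.

*Theorem 1:* For all $d\ge2$ and $\alpha,C>0$,

$$r(\mathcal G;n)\sim c_\alpha\sqrt{P_\alpha}\,\epsilon_n,\qquad\text{and hence}\qquad \lim_{n\to\infty}\frac{r(\mathcal G;n)}{\sqrt{R(\mathcal G;n)}}=c_\alpha .$$

*Remarks:*

1) The limit depends neither on the dimension nor on the radius.

2) For the upper bound, we construct a classifier for each prior and apply the minimax theorem. We do not obtain a practical algorithm attaining the constant.

Consider now a linear plug-in rule. It estimates the mean of $f$ by the average label, multiplies the other empirical Fourier coefficients of $Y-1/2$ by $\kappa(u_k)$, and thresholds the resulting estimate at $1/2$. Here $\kappa$ is a nonzero continuous function with compact support in $[0,\infty)$.

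*Corollary 1:* Let $d\ge2$. Unless $\kappa$ is a positive multiple of $\lambda^*=\tau^*/(1+\tau^*)$, the maximum regret of this rule, divided by $r(\mathcal G;n)$, has lower limit greater than one. This applies to Pinsker's filter $\kappa(u)=(1-(u/U')^\alpha)_+$ for every fixed $U'>0$.

## IV. The One-Dimensional Case

The estimation constant $P_\alpha$ is the same for every $d\ge1$. Classification distinguishes $d=1$ from all higher dimensions.

*Theorem 2:* For all $\alpha,C>0$,

$$\liminf_{n\to\infty}\frac{r(\mathcal G_1^\alpha(C);n)}{\sqrt{R(\mathcal G_1^\alpha(C);n)}}>c_\alpha .$$

The proof adds a small cubic perturbation to the best Gaussian prior. We do not determine the exact constant for $d=1$.

## V. Examples

The following values of (5) and (6) are rounded to three decimals.

| Smoothness | $\rho_\alpha$ | $c_\alpha$ |
|---|---|---|
| $\alpha=1/2$ | 0.372 | 0.432 |
| $\alpha=1$ | 0.464 | 0.361 |
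| $\alpha=2$ | 0.530 | 0.310 |
| $\alpha\to\infty$ | 0.618 | 0.240 |

For $d=2$ and $\alpha=1$, Theorem 1 and (2) give $r(\mathcal G;n)\sim a\,(C\log n/n)^{1/3}$ with $a\approx0.239$. The plug-in bound $2\sqrt{R(\mathcal G;n)}$ is about $5.5$ times as large.

As $\alpha\to\infty$, equation (5) becomes

$$(1-\rho)^{-1/2}=1+\frac{\rho}{(1-\rho)(2+\rho)}.$$

Its root in $(0,1)$ is $1/\varphi$, where $\varphi$ is the golden ratio. Thus $c_\alpha\to\sqrt{2/\pi}\,\varphi^{-5/2}$.

## VI. Proofs of the Results

Three ideas are borrowed from other settings. We prove a central limit theorem with Riesz products, following Salem and Zygmund [15]. (Temlyakov [18] used such products on hyperbolic crosses.) We obtain a conditional limit law from two conditionally independent copies, as in [3] and [8]. We weaken posterior correlations by conditioning on a little extra data, as in [5] and [13].

Throughout, $K$ denotes a constant that may change from line to line and does not depend on $n$, $f$, or $x$. The $L_1$ Wasserstein distance is written $d_W$.

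*Proof of Lemma 1:* Replacing $\tau$ by $\tau(\cdot/U)$ multiplies $S$ and $T$ by $U$, and $Q$ by $U^{2\alpha+1}$. It is therefore enough to maximize $\Psi$ under $Q=1$.

For $0<\rho<1$, let $w(v)=1-\rho+\rho v^{2\alpha}$ and $\tau_\rho=(w^{-1/2}-1)_+$. Write $S_\rho,T_\rho,Q_\rho$ for the three functionals at $\tau_\rho$. Put

$$U=Q_\rho^{-1/(2\alpha+1)},\qquad s(\rho)=US_\rho,\qquad t(\rho)=UT_\rho .$$

For each $u$, the value $\tau_\rho(u/U)$ minimizes the convex function

$$z\mapsto \frac{z^2}{1+z}-\rho\big(1-(u/U)^{2\alpha}\big)z,\qquad z\ge0 .$$

Integration gives

$$T(\tau)-\rho S(\tau)\ge t(\rho)-\rho s(\rho)\qquad\text{whenever }Q(\tau)=1. \tag{8}$$

Applying (8) within the family shows that $s$ is nondecreasing and $t'=\rho s'$. Also $s(0+)=0$, since $S_\rho$ and $Q_\rho$ are of order $\rho$.

If $S(\tau)=s(\rho)$ for some $\rho$, then (8) gives $T(\tau)\ge t(\rho)$. Otherwise $S(\tau)\ge s(1-)$, and (8) gives $S(\tau)-T(\tau)\le s(1-)-t(1-)$. These imply $\sqrt S-\sqrt T\le\sqrt{s(1-)}-\sqrt{t(1-)}$. So it remains to maximize $\sqrt s-\sqrt t$ over $\rho$. Its derivative is a nonnegative multiple of $T_\rho-\rho^2S_\rho$.

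The numbers $a_j=\binom{2j}{j}4^{-j}\int_0^1(1-v^{2\alpha})^jdv$ decrease strictly to zero. The binomial series gives

$$S_\rho=\sum_{j\ge1}a_j\rho^j,\qquad T_\rho=\sum_{j\ge2}\frac{2j-2}{2j-1}\,a_j\rho^j .$$

Hence

$$\frac{T_\rho-\rho^2S_\rho}{\rho^2}=\frac23a_2-\sum_{j\ge3}\Big(a_{j-2}-\frac{2j-2}{2j-1}a_j\Big)\rho^{j-2}.$$

This expression is strictly decreasing and positive near zero. It is negative near one, because the coefficients in the sum total at least $a_1+a_2$. The maximum is thus attained at the unique solution of $T_\rho=\rho^2S_\rho$.

To evaluate it, let $M_\rho=S_\rho-T_\rho=\int_0^1(1-\sqrt w)$. Integration by parts gives $M_\rho=\alpha\rho\int_0^1v^{2\alpha}w^{-1/2}dv$. Therefore

$$M_\rho=\alpha\rho\Big(Q_\rho+\frac1{2\alpha+1}\Big),\qquad (1+\alpha)M_\rho=\alpha\big(\rho-(1-\rho)S_\rho\big).$$

Put $A=1+2\alpha+(1+\alpha)\rho$. The condition $M_\rho=(1-\rho^2)S_\rho$ is equivalent to $S_\rho=\alpha\rho/((1-\rho)A)$, which is (5). At the root, $Q_\rho=\alpha\rho/((2\alpha+1)A)$. The squared maximum of $\Psi$ is then

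$$\frac2\pi(1-\rho)^2S_\rho\,Q_\rho^{-1/(2\alpha+1)}=c_\alpha^2P_\alpha .\qquad\square$$

Next we count frequencies. Let $\Omega(a,b)=\{k:a<u_k\le b\}$.

*Lemma 3:* For fixed $0\le a<b$, we have $|\Omega(a,b)|\sim(b-a)D$. If $d\ge2$, the following also hold.

1) For fixed $A>1$ and each $i$, uniformly in $t>0$, only $o(D)$ points of $\Omega(0,b)$ satisfy $t\le\bar k_i\le At$.

2) If $(a,b]$ and $(a',b']$ are disjoint, then
$$\sup_{\nu\in\mathbb Z^d}\big|\Omega(a,b)\cap(\Omega(a',b')+\nu)\big|=o(D).$$

*Proof of Lemma 3:* By the classical divisor estimate, the number of positive integer $d$-tuples with product at most $z$ is asymptotic to $z(\log z)^{d-1}/(d-1)!$. Points with a zero coordinate contribute a smaller order. This proves the first assertion. For $d\ge2$, the same estimate gives

$$\#\{k\in\Omega(0,b):k_i=j\}\le \frac{KN(\log N)^{d-2}}{\max(1,|j|)}. \tag{9}$$

Summing over $j$ proves 1).

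For 2), fix a large $A$. Discard the $o(D)$ points with $|\nu_i|/A\le\bar k_i\le A|\nu_i|$ for some $i$. Suppose a remaining point $k\in\Omega(a,b)$ has $k-\nu\in\Omega(a',b')$.

If $|\nu_i|>A\bar k_i$ for some $i$, then $u_{k-\nu}\ge(A-1)2^{1-d}u_k$, so $u_k=O(1/A)$. Otherwise $u_{k-\nu}/u_k=1+O(1/A)$, so $u_k$ is within $O(1/A)$ of $a$ or $b$. There are $O(D/A)+o(D)$ such points. Let $A\to\infty$. $\square$

Put $\tilde Y_i=(Y_i-1/2)/\epsilon$. Then $E[\tilde Y_i\mid X_i]=g(X_i)$ and $\tilde Y_i^2=n/D$. A subsample of size $m$ gives the unbiased estimates $y_k=m^{-1}\sum_i\tilde Y_i\,e_{-k}(X_i)$ of $g_k$. For every real function $h$,

$$\operatorname{Var}\Big(\frac1m\sum_i\tilde Y_ih(X_i)\Big)\le\frac{n}{mD}\|h\|_2^2. \tag{10}$$

*Lemma 4:* Fix $p$, $b$, and $c>0$, and let $cn\le m\le n$. Let $\lambda^1,\dots,\lambda^p$ be uniformly bounded real sequences, even in $k$ and supported in $\Omega(0,b)$. Define

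$$z_a=\sum_k\lambda_k^a(y_k-g_k)e_k(x),\qquad 1\le a\le p.$$

Let $\zeta$ be centered Gaussian with covariances $\frac n{mD}\sum_k\lambda_k^a\lambda_k^{a'}$. Then the distance $d_W$ between the laws of $z$ and $\zeta$ tends to zero, as does the difference between their mixed moments of any fixed order. The convergence is uniform in $x$, $m$, the sequences, and all $f$ for which the sum in (3) is at most $2$.

*Proof of Lemma 4:* The vector $z$ is a sum of independent centered vectors bounded by $K\sqrt{D/n}\to0$. Its covariance differs from that of $\zeta$ by the entries $\mu_a\mu_{a'}/m$, where $\mu_a=\sum_k\lambda_k^ag_ke_k(x)$. By Cauchy–Schwarz,

$$\mu_a^2\le K\Big(\frac nD+N^{2\alpha}\sum_{k\in\Omega(0,b)}[k]^{-2\alpha}\Big)=o(n),$$

because the sum is $o(D)$ and $N^{2\alpha}D=4C^2n$.

Along any sequence of parameters, pass to a subsequence on which the covariances converge. Lindeberg's theorem gives convergence in law, and Bernstein's inequality bounds all moments. Both assertions follow. $\square$

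*Proof of Lemma 2:* Let $\tau$ be a continuous, compactly supported profile with $0<Q(\tau)<1$. Put $\tau_k=\tau(u_k)$ and $\lambda_k=\tau_k/(1+\tau_k)$. Let $\Lambda$ be the Fourier multiplier with weights $\lambda_k$.

Let $g$ be the real, centered, stationary Gaussian trigonometric polynomial with $E|g_k|^2=\tau_k/D$. Choose a smooth $\psi$ with $|\psi|\le1/4$, $|\psi'|\le1$, and $\psi(t)=t$ for $|t|\le1/8$. Draw the data from $f=1/2+\psi(\epsilon g)$.

All moments of $g(x)$ are bounded. Nikol'skii's inequality $\|g\|_\infty\le KN^{d/p}\|g\|_p$, with $p$ large, shows that $\epsilon\|g\|_\infty\to0$ in probability. By Chebyshev's inequality, the sum in (3) tends in probability to $Q(\tau)$. So on an event $\mathcal E$ of probability tending to one, $f=1/2+\epsilon g\in\mathcal G$.

Fix $x$. By stationarity, the expectations below do not depend on it. Set

$$h=\sum_k\lambda_ke_k(\cdot-x),\qquad \hat g(x)=\frac1n\sum_i\tilde Y_ih(X_i).$$

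The derivative of the log prior density in the direction $h$ is $-D(g(x)-\Lambda g(x))$. That of the log likelihood is

$$\frac Dn\sum_i\tilde Y_ih(X_i)\omega_i,\qquad \omega_i=\frac{\psi'(\epsilon g(X_i))}{1+2(2Y_i-1)\psi(\epsilon g(X_i))}.$$

Their sum has posterior mean zero. Hence $E[g(x)\mid Z^n]-\hat g(x)=E[\Theta\mid Z^n]$, where

$$\Theta=\Lambda g(x)+\frac1n\sum_i\tilde Y_ih(X_i)(\omega_i-1).$$

The likelihood score is centered given $g$, so $E[\Theta\mid g]=\int h\,(g-\psi(\epsilon g)/\epsilon)$. Since $\|h\|_2^2\le KD$, the moment bounds make the mean square of this term $O(D\epsilon^p)$ for every $p$. Also $|\omega_i-1|\le K\epsilon|g(X_i)|$, which gives $E\operatorname{Var}(\Theta\mid g)\le K\epsilon^2$. Thus

$$E\big(E[g(x)\mid Z^n]-\hat g(x)\big)^2\to0. \tag{11}$$

Apply Lemma 4 conditionally on $g$ in $\mathcal E$. The pair $(g(x),\hat g(x))$ converges in law to a centered Gaussian pair with variances $S(\tau)$ and $T(\tau)$ and covariance $T(\tau)$. It is bounded in $L_2$ by (10). For any classifiers, (1) and (11) give

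$$\begin{aligned}
\epsilon^{-1}\sup_{f\in\mathcal G}r(f;\delta;n)&\ge E\,1_{\mathcal E}\int(|g|-gs)\\
&\ge E|g(x)|-E\big|E[g(x)\mid Z^n]\big|-o(1)=\Psi(\tau)-o(1).
\end{aligned}$$

Take $\tau=(1-\gamma)\tau^*$ and let $\gamma\to0$. This proves the classification bound.

For any estimator $\tilde g$, truncating it to $[-A,A]$ shows that

$$E\,1_{\mathcal E}(g(x)-\tilde g(x))^2\ge E\operatorname{Var}(g(x)\mid Z^n)-E(|g(x)|+A)^2\,1_{\mathcal E^c\cup\{|g(x)|>A\}}.$$

Letting $n\to\infty$ and then $A\to\infty$ gives $\liminf R(\mathcal G;n)/\epsilon^2\ge S(\tau)-T(\tau)$.

Let $U_0^{2\alpha+1}=(\alpha+1)(2\alpha+1)/\alpha$. Truncations of $((U_0/u)^\alpha-1)_+$ have $Q<1$ and $S-T\to P_\alpha$. Conversely, use the weights $(1-(u_k/U_0)^\alpha)_+$, with weight one at $k=0$. By (3) and (10), the normalized risk is at most

$$U_0^{-2\alpha}+U_0\int_0^1(1-v^\alpha)^2dv+o(1)=P_\alpha+o(1).\qquad\square$$

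We now prepare for the upper bound. Let $d\ge2$ and fix $0<\eta<1/16$. Put $\beta=\sqrt\eta$ and $L=\lceil\eta^{-2}\rceil$. For $1\le l\le L$ and $1\le j\le J$, define *shells*, *bands*, and *cells* by

$$\Omega_l=\Omega(l\eta,(l+1)\eta),\qquad B_j=\{k:3N^{(j-1)/J}<|k_1|\le N^{j/J}\},\qquad \Omega_{jl}=B_j\cap\Omega_l .$$

Until the end of the proof of Theorem 1, the constant $K$ may depend on $\eta$, but not on $J$ or the prior. By (9), $|\Omega_{jl}|\le KD/J$.

For the first $m\ge\beta n/2$ observations, set

$$\theta_{jl}=\sum_{k\in\Omega_{jl}}g_ke_k(x),\qquad z_{jl}=\sum_{k\in\Omega_{jl}}(y_k-g_k)e_k(x).$$

Write $\theta_j,z_j\in\mathbb R^L$ for the rows, and $\theta,z\in\mathbb R^{JL}$ for the whole arrays. The Gaussian counterpart $\zeta$ of $z$ has independent coordinates of variance at most $K/J$.

Lemmas 3 and 4 apply for each fixed $J$. We can therefore let $J=J_n\to\infty$ so slowly that the following hold for large $n$, uniformly in $f\in\mathcal G$, $x$, and $m$.

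a) $N^{1/J}\ge2$, and the cells cover all but $o(D)$ points of the shells.

b) $J\sup_\nu|\Omega_l\cap(\Omega_{l'}+\nu)|=o(D)$ for $l\ne l'$.

c) For all $j,l$ and all integers $p\le2J$,
$$Ez_{jl}^4\le \frac K{J^2},\qquad E\Big\|\sum_jz_jz_j^\top-E\sum_j\zeta_j\zeta_j^\top\Big\|^2\le \frac KJ,\qquad E|z|^{2p}\le E|\zeta|^{2p}+1 .$$

Now draw $f$ from a prior, and let $x$ be an independent uniform point. Let $\mathcal B$ be generated by $x$ and the pilot sample $Z^m$. Define

$$\xi=\theta-E[\theta\mid\mathcal B],\qquad W=\sum_j\xi_j,\qquad v_l=E\Big[\sum_j\xi_{jl}^2\,\Big|\,\mathcal B\Big],\qquad V=\operatorname{diag}(v_1,\dots,v_L).$$

*Lemma 5:* For every sequence of finitely supported priors on $\mathcal G$, there are nonrandom pilot sizes $m\in[\beta n/2,2\beta n]$ such that

$$E\,d_W\big(\operatorname{Law}(W\mid\mathcal B),\,N(0,V)\big)\to0 .$$

*Proof of Lemma 5:* There are four steps.

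*Step 1: Choice of the pilot.* Let $\mathbb V$ be the space of real trigonometric polynomials with frequencies in the cells. The projection $g_{\mathbb V}$ satisfies $\|g_{\mathbb V}\|_2^2\le\eta^{-2\alpha}$. Put $H=\lceil\sqrt J\rceil$ and divide the data into batches of size $b=\lfloor\beta n/H\rfloor$.

Let $\Gamma_i$ be the posterior covariance operator of $g_{\mathbb V}$ after $i$ batches. Let $P_i$ be its spectral projection onto eigenvalues greater than $2n/(bD)$.

Estimate $P_ig_{\mathbb V}$ by the empirical coefficients of batch $i+1$, and the rest of $g_{\mathbb V}$ by its current posterior mean. By (10), the conditional mean squared error is at most $\operatorname{tr}\Gamma_i-\frac12\operatorname{tr}P_i\Gamma_i$. The next posterior mean does at least as well, so

$$E\operatorname{tr}P_i\Gamma_i\le2\big(E\operatorname{tr}\Gamma_i-E\operatorname{tr}\Gamma_{i+1}\big).$$

Summing over $H\le i<2H$, we find an $i$ for which the left side is at most $K/H$. Take $m=ib$. The posterior covariance then splits into positive semidefinite parts,

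$$\Gamma=\Gamma'+\Gamma'',\qquad \|\Gamma'\|_{\rm op}\le K\sqrt J/D,\qquad E\operatorname{tr}\Gamma''\le K/\sqrt J. \tag{12}$$

Let $A_x:\mathbb V\to\mathbb R^{JL}$ evaluate the cell components at $x$. Then $\|A_x\|_{\rm op}^2\le KD/J$ and $\int A_x^*A_x\,dx=I$. Thus $\Sigma=\operatorname{Cov}(\xi\mid\mathcal B)=A_x\Gamma A_x^*$ satisfies

$$E\|\Sigma\|_{\rm op}\le K/\sqrt J\to0. \tag{13}$$

Since $\theta+z$ is $\mathcal B$-measurable, $\xi=E[z\mid\mathcal B]-z$. By c) and Jensen's inequality,

$$E\xi_{jl}^4\le K/J^2,\qquad E|\xi|^{2p}\le4^p\big(E|\zeta|^{2p}+1\big)\quad(p\le2J). \tag{14}$$

Below, $\xi'$ is obtained from a second, conditionally independent draw of $f$ from the posterior, evaluated at the same $x$.

*Step 2: The matrix $M=\sum_j\xi_j\xi_j^\top$ is close to $V$.* Put $\bar\theta=E[\theta\mid\mathcal B]$. Then

$$M=\sum_j\theta_j\theta_j^\top-\sum_j\bar\theta_j\bar\theta_j^\top-\sum_j\big(\bar\theta_j\xi_j^\top+\xi_j\bar\theta_j^\top\big).$$

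Each entry of the last sum has conditional second moment at most $4\|\Sigma\|_{\rm op}|\bar\theta|^2$. As $E|\theta|^2\le K$, this sum is $o_P(1)$ by (13).

By (10), the entries of $\sum_j\theta_jz_j^\top$ have second moments at most $K/J$. Together with c), this gives

$$\sum_j\theta_j\theta_j^\top=\sum_j(\theta_j+z_j)(\theta_j+z_j)^\top-E\sum_j\zeta_j\zeta_j^\top+o_P(1).$$

So $M$ is within $o_P(1)$ of a $\mathcal B$-measurable matrix, and hence of its copy $M'$ built from $\xi'$. Both are bounded in $L_2$ by (14). Therefore

$$E\big\|M-E[M\mid\mathcal B]\big\|\le E\|M-M'\|\to0 .$$

The diagonal of $E[M\mid\mathcal B]$ is $V$. For $l\ne l'$, writing $\Gamma$ in the Fourier basis gives

$$E[M_{ll'}\mid\mathcal B]=\sum_j\sum_{k\in\Omega_{jl}}\sum_{k'\in\Omega_{jl'}}\Gamma_{kk'}\,e_{k-k'}(x).$$

The contribution of $\Gamma''$ is at most $\operatorname{tr}(A_x\Gamma''A_x^*)$ in absolute value, and this has mean $o(1)$. By Parseval and Cauchy–Schwarz, the contribution of $\Gamma'$ has squared $L_2(dx)$ norm at most

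$$\sup_\nu|\Omega_l\cap(\Omega_{l'}+\nu)|\sum_{k,k'}|\Gamma'_{kk'}|^2\le o(D/J)\cdot KJ/D\to0 .$$

Here we used b), (12), and $\dim\mathbb V\le KD$. We conclude that

$$E\|M-V\|\to0. \tag{15}$$

*Step 3: Riesz products.* Fix $t\in\mathbb R^L$. Put $a_j=t\cdot\xi_j$, $a_j'=t\cdot\xi_j'$, and

$$\Pi=\prod_j(1+ia_j),\qquad \Pi'=\prod_j(1+ia_j'),\qquad \Pi''=\prod_j\big(1+i(a_j-a_j')\big).$$

Given the pilot and the two draws, $a_j$ and $a_j'$ are trigonometric polynomials in $x$ with frequencies in $B_j$. A nonempty sum of frequencies from distinct bands cannot vanish, because $\sum_{i<j}N^{i/J}\le2N^{(j-1)/J}$. Integrating in $x$ gives

$$E\Pi=E\Pi''=1. \tag{16}$$

Expanding $\prod_j(1+a_j^2)^2$ and using (14),

$$E|\Pi|^4\le\sum_{p\le2J}\frac{(2|t|^2)^pE|\xi|^{2p}}{p!}\le Ee^{8|t|^2|\zeta|^2}+e^{8|t|^2}=O(1).$$

The last bound holds because $\zeta$ has $JL$ independent coordinates of variance at most $K/J$, and $J\to\infty$. The same argument bounds $\Pi'$ and $\Pi''$ in $L_4$.

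By (14), $E\sum_j|a_j|^3\to0$. The expansion $\log(1+ia)=ia+a^2/2+O(|a|^3)$ now yields

$$\Pi=\exp\big(it\cdot W+\tfrac12t^\top Mt+o_P(1)\big), \tag{17}$$

$$\Pi\,\overline{\Pi'}=\Pi''\exp\Big(\sum_ja_ja_j'+o_P(1)\Big).$$

Given $\mathcal B$ and $\xi'$, the sum $\sum_ja_ja_j'$ has second moment at most $|t|^4\|\Sigma\|_{\rm op}|\xi'|^2=o_P(1)$. Thus $\Pi\overline{\Pi'}-\Pi''\to0$ in probability, and also in $L_1$ by the moment bounds. From (16),

$$E\big|E[\Pi\mid\mathcal B]-1\big|^2=E\,\Pi\overline{\Pi'}-1\to0 .$$

By (15), (17), and uniform integrability, $e^{-t^\top Vt/2}\Pi-e^{it\cdot W}\to0$ in $L_1$. Consequently, for every $t$,

$$E\Big|E[e^{it\cdot W}\mid\mathcal B]-e^{-t^\top Vt/2}\Big|\to0. \tag{18}$$

*Step 4: Wasserstein convergence.* The laws on $\mathbb R^L$ with second moment below a given bound form a $d_W$-compact set. On this set, the distance $\int|\hat\mu(t)-\hat\mu'(t)|e^{-|t|^2}dt$ between characteristic functions is a continuous metric. It is therefore uniformly equivalent to $d_W$.

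Orthogonality of the bands gives $E|W|^2=E\operatorname{tr}V\le K$. Thus (18) and Markov's inequality show that the distance in the lemma tends to zero in probability. It is bounded in $L_2$, so its mean tends to zero. $\square$

*Proof of Theorem 1:* By Lemma 2, only the upper bound remains.

First allow randomized rules $s(x;Z^{n-1})\in[-1,1]$ in (1). They form a convex weak-* compact subset of an $L_\infty$ space, and each risk is affine and continuous on this set. By the Kneser–Fan minimax theorem (see [17]), their minimax regret is the supremum of the Bayes regrets over finitely supported priors. The unused feature $X_n$ supplies the randomization, so each such rule gives an ordinary classifier with the same risk.

It thus suffices to bound the Bayes regret along an arbitrary sequence of such priors. Choose the pilot by Lemma 5, put $\mu=E[g(x)\mid\mathcal B]$, and write

$$g(x)=G+\Delta,\qquad G=\mu+\sum_lW_l .$$

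The remainder $\Delta$ is the posterior error on frequencies outside the cells. Of these, $(\eta+o(1))D$ have $u_k\le(L+1)\eta$, and each has expected posterior variance at most $n/(mD)$. The others are controlled by (3). Hence

$$E\Delta^2\le2\sqrt\eta+\eta^{2\alpha}+o(1). \tag{19}$$

Use the observations with indices $2\beta n<i<n$ to estimate $\sum_j\theta_j$, and subtract $\sum_j\bar\theta_j$. The result is an observable vector $W+\tilde z$. By Lemma 4, conditionally on $f$ and $\mathcal B$, the law of $\tilde z$ is uniformly within $o(1)$ in $d_W$ of $N(0,\sigma^2I)$, where $\sigma^2=\eta/(1-2\beta)$. Define

$$\hat G=\mu+\sum_l\frac{v_l}{v_l+\sigma^2}(W_l+\tilde z_l).$$

We use the rule $s=\chi(\hat G)$, where $\chi(a)$ is $a/\eta$ truncated to $[-1,1]$. Since $|a|-a\chi(a)\le\eta$, its Bayes regret divided by $\epsilon$ is at most

$$E\big(|G|-|\hat G|\big)-E(G-\hat G)\chi(\hat G)+\eta+2E|\Delta|. \tag{20}$$

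By Lemma 5, we can couple $(W,\tilde z)$, with $L_1$ error $o(1)$, to a pair whose law given $\mathcal B$ is $N(0,V)\otimes N(0,\sigma^2I)$. Let $G^*,\hat G^*$ be the corresponding versions of $G,\hat G$. Substituting them changes (20) by $o(1)$, because $\chi$ is bounded and Lipschitz and $G^*-\hat G^*$ is bounded in $L_2$.

Given $\mathcal B$, the error $G^*-\hat G^*$ is centered and independent of $\hat G^*$. So the second term of (20) vanishes after the substitution.

For the first term, define the random profile $\tau=v_l/\sigma^2$ on $((l-1)\sigma^2,l\sigma^2]$ for $1\le l\le L$, and zero elsewhere. Given $\mathcal B$, the variables $G^*$ and $\hat G^*$ are normal with mean $\mu$ and variances $S(\tau)$ and $T(\tau)$. Representing both laws with one standard normal variable and using the triangle inequality gives

$$E\big[\,|G^*|-|\hat G^*|\ \big|\ \mathcal B\big]\le\Psi(\tau).$$

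Moreover, $Ev_l\le E\sum_{k\in\Omega_l}|g_k|^2$. By (3),

$$EQ(\tau)\le\sum_l(l\sigma^2)^{2\alpha}Ev_l\le(1-2\beta)^{-2\alpha}.$$

Combining (7), Jensen's inequality, (19), and (20), we obtain

$$\limsup_{n\to\infty}\frac{r(\mathcal G;n)}{\epsilon_n}\le\frac{c_\alpha\sqrt{P_\alpha}}{(1-2\sqrt\eta)^{\alpha/(2\alpha+1)}}+\eta+2\big(2\sqrt\eta+\eta^{2\alpha}\big)^{1/2}.$$

Let $\eta\to0$. $\square$

*Proof of Corollary 1:* Use the prior from the proof of Lemma 2. By Lemma 4, $g(x)$ and its linear estimate are asymptotically jointly normal. The estimate has variance $\int\kappa^2(1+\tau)$, and the covariance is $\int\kappa\tau$. The normalized average regret therefore tends to

$$\sqrt{2/\pi}\left(\sqrt{S(\tau)}-\frac{\int\kappa\tau}{\big(\int\kappa^2(1+\tau)\big)^{1/2}}\right).$$

At $\tau=\tau^*$, Cauchy–Schwarz shows that this exceeds $\Psi(\tau^*)$ unless $\kappa$ is a positive multiple of $\lambda^*$. The strict inequality persists at $(1-\gamma)\tau^*$ for small $\gamma>0$.

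Finally, $\lambda^*(0)-\lambda^*(u)$ is of order $u^{2\alpha}$ near zero. The corresponding difference for Pinsker's filter is of order $u^\alpha$, so the two are not proportional. $\square$

*Proof of Theorem 2:* Let $d=1$. Use the notation of the proof of Lemma 2 with $\tau=\tau^*$, and call the Gaussian polynomial $g^\circ$. For a small $\gamma<U/3$, let $P$ project onto the frequencies $|k|\le\gamma N$. Define a new prior by

$$q=(I-P)\big[(Pg^\circ)^3\big],\qquad g=g^\circ-\eta q .$$

In this proof, constants may depend on $\alpha$ and $\gamma$, but not on $\eta$ or $C$. The processes $q$ and $\Lambda q$ are stationary cubic polynomials in Gaussian variables, with bounded variance. All their pointwise moments are therefore bounded.

*Step 1: The constraint.* The norm $\|Pg^\circ\|_6$ has bounded mean. By Nikol'skii's inequality, it is a $KD^{-1/6}$-Lipschitz function of standard normal coordinates. Gaussian concentration gives $\|q\|_2\le K$ with probability tending to one.

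Given $Pg^\circ$, the cross term $\sum_ku_k^{2\alpha}g_k^\circ\overline{q_k}$ is centered, with variance at most $K\|q\|_2^2/D$. Hence the sum in (3) is at most $1+K\eta^2$ with probability tending to one. As before, $\epsilon\|g\|_\infty\to0$ in probability.

*Step 2: The posterior mean.* Since $Pg=Pg^\circ$, the map $g^\circ\mapsto g$ is a volume-preserving bijection. The derivative of the log prior density in the direction $h$, divided by $-D$, is

$$(I-\Lambda)g^\circ(x)+3\eta\,\Lambda P\big[(Pg^\circ)^2w\big](x),\qquad w=\sum_{\gamma N<|k|\le3\gamma N}\tau_k^{-1}g_k^\circ e_k .$$

The weights $\tau_k$ in this sum are bounded away from zero. So the expression differs from $(I-\Lambda)g(x)$ by a term of mean square at most $K\eta^2$. With $\bar g=E[g\mid Z^n]$, the proof of (11) gives

$$E(\bar g(x)-\hat g(x))^2\le K\eta^2+o(1).$$

Lemma 4 gives $P\{|\hat g(x)|\le\sqrt\eta\}\le K\sqrt\eta+o(1)$. By Cauchy–Schwarz and Markov's inequality, the normalized regret of $\operatorname{sign}\hat g$ exceeds the Bayes regret by at most

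$$2E\,|\bar g-\hat g|\,1_{\{|\hat g|\le|\bar g-\hat g|\}}+o(1)\le K\eta^{5/4}+o(1). \tag{21}$$

*Step 3: A first-order gain.* Let $\sigma_n^2=\sum_k\lambda_k^2/D$, and let $\Phi$ be the standard normal distribution function. By Lemma 4, the normalized regret of $\operatorname{sign}\hat g$ is $E\phi(g(x),\Lambda g(x))+o(1)$, where

$$\phi(a,b)=|a|-a\big(2\Phi(b/\sigma_n)-1\big).$$

Put $F(a,b)=E\phi(g^\circ(x)+a,\Lambda g^\circ(x)+b)$. Gaussian conditioning gives

$$F(a,b)=E|G+a|-E|\hat G+b|-(a-b)E\operatorname{sign}(\hat G+b). \tag{22}$$

Here $G$ and $\hat G$ are centered normal variables with variances tending to $S=S(\tau^*)$ and $T=\rho^2S$. In particular, $F(0,0)\to c_\alpha\sqrt{P_\alpha}$.

Use convexity for the term $|a|$ of $\phi$, and Taylor's formula for its smooth term. We obtain

$$E\phi(g(x),\Lambda g(x))\ge F(0,0)-\eta I_n-K\eta^2,$$

where $I_n=E\big[\nabla\phi(g^\circ(x),\Lambda g^\circ(x))\cdot(q(x),\Lambda q(x))\big]$.

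The terms of $q$ are indexed by triples with $|k_1|,|k_2|,|k_3|\le\gamma N$ whose sum $k_0$ satisfies $|k_0|>\gamma N$. No two frequencies of such a triple cancel. Three Gaussian integrations by parts therefore give

$$I_n=D^{-3}\sum_{k_1,k_2,k_3}\tau_{k_1}\tau_{k_2}\tau_{k_3}\Big[\prod_{i=0}^3(\partial_a+\lambda_{k_i}\partial_b)\Big]F(0,0). \tag{23}$$

Let $\lambda=\lambda^*(0)\in(0,1)$, so that $\rho=\lambda(2-\lambda)$. From (22),

$$\begin{aligned}
(\partial_a+\lambda\partial_b)^4F(0,0)&\to\sqrt{2/\pi}\;T^{-3/2}\big(4\lambda^3-3\lambda^4-\rho^3\big)\\
&=-\sqrt{2/\pi}\;T^{-3/2}\lambda^3(1-\lambda)^2(4-\lambda)<0 .
\end{aligned}$$

Fix $\gamma$ so small that, for large $n$, all the derivatives in (23) are bounded above by a negative constant. Since $D=2N$, the number of triples is of order $D^3$. Hence $I_n\le-c$ for some $c>0$.

Together with Step 1 and (21), this proves

$$\liminf_{n\to\infty}\frac{r\big(\mathcal G_1^\alpha(C\sqrt{1+K\eta^2});n\big)}{\epsilon_n}\ge c_\alpha\sqrt{P_\alpha}+c\eta-K\eta^{5/4}.$$

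By (2) and Lemma 2, the larger radius multiplies $\sqrt R$ asymptotically by $1+O(\eta^2)$. A sufficiently small fixed $\eta>0$ gives the strict inequality at that radius. Since $C$ is arbitrary, the theorem follows. $\square$
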